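\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
\Large From Choke Prices to Centrality Premia:\\
A Short Proof of the Interoperability Pricing Formula

\medskip
\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
\textsc{Abstract.} Li, Sun, Song, and Wu (2026) compute the personalized prices of two symmetric, interoperable platforms facing linear demand on an undirected network, under a stability condition. Their formula shows that centrality earns a discount when interoperability is below substitutability and a premium when it is above. We give a short, self-contained proof that never computes the demand function. A platform's best reply lies halfway between its cost and its choke price. After one change of variable, this rule is the linear system that defines Katz--Bonacich centrality. The proof also excludes asymmetric pure-strategy equilibria. A separate argument shows that the same prices form the unique symmetric pure-strategy equilibrium when consumption is constrained to be nonnegative at all prices.

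\medskip
\noindent\textit{JEL Classifications:} D43; D85; L13; L14

\noindent\textit{Keywords:} Interoperability; network pricing; choke price; Katz--Bonacich centrality; corner solutions.
\end{quote}

\section{Introduction}

European law now obliges the largest messaging services to let their users correspond with users of competing apps. A platform that wins a well-connected customer may then help its rival sell to her friends. Whether it should still offer her a discount is the question studied by \citet{LSSW}.

Their answer is a formula for equilibrium prices on any undirected network, valid when the two platforms are symmetric and network effects satisfy a stability bound. Prices are affine in Katz--Bonacich centrality. The slope has the sign of $\theta-\beta$, where $\theta$ measures interoperability and $\beta$ measures substitutability. This is their main result (Proposition 4.2 and Corollary 4.1 there). The proof establishes a stability lemma in two cases, solves for demand in terms of two inverse matrices, and differentiates profit. It then simplifies the inverse of a sum of those inverses, splits the result by undetermined coefficients, and applies a resolvent identity.

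We show that these computations can be dropped. A seller facing linear demand with a symmetric positive definite slope matrix charges the average of its cost and its \emph{choke price}, the price vector at which it would sell nothing. The slope matrix, which is the complicated object in this model, does not enter that rule. The choke price is simple, because when one platform sells nothing, consumers treat the other as if it were alone in the market. We therefore describe each platform's prices by the quantities it would sell on its own. In these variables, the equilibrium conditions are the defining equations of Katz--Bonacich centrality.

The paper makes two contributions. First, it proves the pricing formula and the centrality reversal in about a page, under the original assumptions and with the original linear demand. The same page verifies that prices are globally optimal, that quantities are positive, and that no asymmetric pure-strategy equilibrium exists. Second, it removes the restriction to interior consumption. When quantities must be nonnegative after every deviation, the formula still gives the unique symmetric pure-strategy equilibrium. The first result does not depend on the second.

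Section 2 discusses earlier work. Section 3 sets out the model. Section 4 states the pricing result, and Section 5 treats corner solutions. The proofs are in the Appendix.

\section{Related Literature}

Three lines of work bear on the argument.

The first is competitive pricing in social networks. \citet{BCZ} connect linear-quadratic network games to Katz--Bonacich centrality. \citet{CZZ18} solve the duopoly without interoperability, and \citet{CZZ22} study oligopoly with the help of a spectral decomposition. The closest paper is \citet{LSSW}, to whom the model, the formula, and the threshold $\theta=\beta$ are due. Theirs is the only earlier proof of the formula that we know. We invoke none of their results, but we borrow two observations. One is the splitting into sums and differences across platforms, which goes back to \citet{CZZ18} and which we use only to check definiteness. The other is the identity behind positive quantities, which appears in the proof of Proposition 7.1 of \citet{LSSW}.

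The second is multiproduct pricing with linear demand. The midpoint rule is well known for monopoly: see \citet{AJPT} and, for networks, \citet{CBO} and \citet{BQ}. In oligopoly, the usual method stacks the firms' first-order conditions; \citet[Proposition 1]{Mur} gives a recent general statement. That method expresses prices through the slopes of direct demand, so here it leads back to the inverse of a sum of inverses. One could instead diagonalize the network, solve a scalar duopoly of the kind in \citet{SV} for each eigenvalue, and reassemble the solutions. Our proof needs neither the slopes nor an eigenbasis.

The third concerns zero quantities. \citet{FP} and \citet{FH} study price competition among substitutes when affine demand is extended so as to remain nonnegative. \citet{CV} show that inactive firms can give rise to infinitely many Bertrand equilibria. Section 5 uses the complementarity description of demand from this literature. Since network effects make some goods complements, we argue directly.

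What we add is the choice of variable that turns the monopoly midpoint rule into a full solution of this duopoly, together with its extension to corners.

\section{Model}

We use the model of \citet{LSSW}. Platforms $A$ and $B$ serve consumers $i=1,\dots,n$. The network $\bm G=(g_{ij})$ is symmetric and nonnegative, with zero diagonal and spectral radius $\rho(\bm G)$. The parameters are $\beta\in[0,1)$, $\theta\in[0,1]$, and $\delta\ge0$. Writing $-k$ for the rival of platform $k$, consumer $i$ has utility
\[
u_i=\sum_{k\in\{A,B\}}\Big[(a_i^k-p_i^k)x_i^k-\tfrac12(x_i^k)^2
+\delta x_i^k\sum_j g_{ij}\big(x_j^k+\theta x_j^{-k}\big)\Big]-\beta x_i^Ax_i^B .
\]
The platforms first choose prices $\bm p^A,\bm p^B\in\mathbb R^n$ simultaneously. Consumers then choose quantities simultaneously, and platform $k$ earns $\Pi^k=\ip{\bm p^k-\bm c^k}{\bm x^k}$, where $c_i^k<a_i^k$. Equilibria are in pure strategies throughout. Vector inequalities, weak or strict, hold in every coordinate.

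\begin{assumption}[Network stability]\label{as:stab}
$\delta(1+\theta)\rho(\bm G)<1+\beta$ and $\delta(1-\theta)\rho(\bm G)<1-\beta$.
\end{assumption}

\begin{assumption}[Platform symmetry]\label{as:sym}
$\bm a^A=\bm a^B=\bm a$ and $\bm c^A=\bm c^B=\bm c$.
\end{assumption}

Put $\bm r=\bm a-\bm c>\bm 0$ and
\[
\bm P=\bm I-\delta\bm G,\qquad
\bm Q=\beta\bm I-\theta\delta\bm G,\qquad
\bm H_t=\begin{pmatrix}\bm P&t\bm Q\\ t\bm Q&\bm P\end{pmatrix}.
\]
Each $u_i$ is strictly concave in $(x_i^A,x_i^B)$, and the consumers' first-order conditions read
\begin{equation}\label{eq:foc}
\bm H_1\begin{pmatrix}\bm x^A\\ \bm x^B\end{pmatrix}
=\begin{pmatrix}\bm a-\bm p^A\\ \bm a-\bm p^B\end{pmatrix}.
\end{equation}
The \emph{pricing game} is the game between the platforms in which quantities solve \eqref{eq:foc}. This is the game that \citet{LSSW} solve.

\begin{lemma}[Stability along a segment]\label{lem:stab}
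Suppose Assumption \ref{as:stab} holds, and let $t\in[-1,1]$. Then $\alpha_t=\delta(1+t\theta)/(1+t\beta)$ satisfies $\alpha_t\rho(\bm G)<1$. The matrices
\[
\bm P+t\bm Q=(1+t\beta)(\bm I-\alpha_t\bm G)
\]
and $\bm H_t$ are positive definite, and $(\bm P+t\bm Q)^{-1}$ has nonnegative entries and a positive diagonal.
\end{lemma}

The value $t=1$ governs the consumers, so \eqref{eq:foc} has exactly one solution. The value $t=0$ describes a platform with no rival. The value $t=-\frac12$ will govern the competition between platforms.

\section{Equilibrium Pricing}

Write $\bm b(\bm G,\alpha,\bm y)=(\bm I-\alpha\bm G)^{-1}\bm y$ for Katz--Bonacich centrality with weights $\bm y$, and let
\[
\alpha=\alpha_{-1/2}=\frac{\delta(2-\theta)}{2-\beta},\qquad
\kappa=\frac{\theta-\beta}{(2-\beta)(2-\theta)}=\frac1{2-\theta}-\frac1{2-\beta}.
\]

\begin{proposition}[Equilibrium price]\label{prop:main}
Suppose Assumptions \ref{as:stab} and \ref{as:sym} hold. The pricing game has exactly one equilibrium. In it, all quantities are positive and both platforms charge
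\begin{align}
\bm p^*&=\frac{\bm a+\bm c}{2}-\frac{\beta}{2(2-\beta)}\,\bm r
+\kappa\,\big[\bm b(\bm G,\alpha,\bm r)-\bm r\big]\label{eq:p1}\\
&=\bm c+\frac{1-\theta}{2-\theta}\,\bm r+\kappa\,\bm b(\bm G,\alpha,\bm r).\label{eq:p2}
\end{align}
\end{proposition}

This is Proposition 4.2 of \citet{LSSW}, with uniqueness extended from symmetric price pairs to all price pairs. The proof works with the \emph{stand-alone demand}
\[
\bm z^k=\bm P^{-1}(\bm a-\bm p^k),
\]
which is the linear demand that platform $k$ would face without a rival. Platform $A$'s choke price is $\bm a-\bm Q\bm z^B$, and the midpoint rule becomes $2\bm P\bm z^A-\bm Q\bm z^B=\bm r$. The centrality vector in the formula is therefore $2-\beta$ times equilibrium stand-alone demand. The threshold comes from the identity
\begin{equation}\label{eq:Q}
\bm Q=\theta\bm P-(\theta-\beta)\bm I .
\end{equation}
At $\theta=\beta$ the choke price equals $\bm a-\theta(\bm a-\bm p^B)$, so the network disappears from best replies even out of equilibrium.

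\begin{corollary}[Centrality discount and centrality premium]\label{cor:rev}
Suppose Assumptions \ref{as:stab} and \ref{as:sym} hold, with $\bm a=a\bm 1$ and $\bm c=c\bm 1$. Let $b_i$ be the $i$th entry of $\bm b(\bm G,\alpha,\bm 1)$. Then
\[
p_i^*=\frac{a+c}{2}-\frac{\beta(a-c)}{2(2-\beta)}+\kappa(a-c)(b_i-1),
\qquad p_i^*-p_j^*=\kappa(a-c)(b_i-b_j).
\]
Across consumers, price thus falls with centrality if $\theta<\beta$, rises with it if $\theta>\beta$, and is constant if $\theta=\beta$.
\end{corollary}

\section{Corner Solutions}

A large price change can make the solution of \eqref{eq:foc} negative in some coordinates. \citet{LSSW} set such prices aside by concentrating on the interior region. In the \emph{constrained game}, platforms still choose any prices in $\mathbb R^n$, but consumers play a Nash equilibrium in nonnegative quantities.

\begin{proposition}[Nonnegative consumption]\label{prop:corner}
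Suppose Assumptions \ref{as:stab} and \ref{as:sym} hold. In the constrained game, every price pair induces a unique consumption equilibrium, and $(\bm p^*,\bm p^*)$ is the unique symmetric equilibrium in prices.
\end{proposition}

A platform therefore cannot gain by driving its rival away from some consumers, and no symmetric equilibrium leaves a consumer unserved. We make no claim about asymmetric equilibria of the constrained game.

\appendix

\section{Proofs for the Model}

\subsection{Proof of Lemma \ref{lem:stab}}

The expression $(1+t\beta)-\delta(1+t\theta)\rho(\bm G)$ is affine in $t$ and positive at $t=\pm1$, hence positive on $[-1,1]$. So $\alpha_t\ge0$ satisfies $\alpha_t\rho(\bm G)<1$, and $\bm I-\alpha_t\bm G$ is positive definite with inverse $\bm I+\alpha_t\bm G+\alpha_t^2\bm G^2+\cdots$. Finally, $\bm H_t$ acts as $\bm P+t\bm Q$ on the vectors $(\bm y,\bm y)$ and as $\bm P-t\bm Q$ on their orthogonal complement, the vectors $(\bm y,-\bm y)$. It is therefore positive definite. \qed

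\section{Proofs for Equilibrium Pricing}

\subsection{Proof of Proposition \ref{prop:main}}

\emph{Best replies.} Write $\bm p^k=\bm a-\bm P\bm z^k$, which is a bijective change of variable. Fix $\bm p^B$ and put $\bar{\bm p}=\bm a-\bm Q\bm z^B$. Subtracting $\bm H_1(\bm 0,\bm z^B)$ from both sides of \eqref{eq:foc} gives
\begin{equation}\label{eq:shift}
\bm H_1\begin{pmatrix}\bm x^A\\ \bm x^B-\bm z^B\end{pmatrix}
=\begin{pmatrix}\bar{\bm p}-\bm p^A\\ \bm 0\end{pmatrix}.
\end{equation}
Hence $\bm x^A=\bm S(\bar{\bm p}-\bm p^A)$, where $\bm S$ is the upper left block of $\bm H_1^{-1}$ and so is symmetric and positive definite. With $\bm m=\frac12(\bar{\bm p}-\bm c)$ and $\bm v=\bm p^A-\frac12(\bar{\bm p}+\bm c)$,
\begin{equation}\label{eq:square}
\Pi^A=\ip{\bm m+\bm v}{\bm S(\bm m-\bm v)}=\ip{\bm m}{\bm S\bm m}-\ip{\bm v}{\bm S\bm v}.
\end{equation}
The unique best reply is thus $\bm v=\bm 0$, that is, $2\bm P\bm z^A-\bm Q\bm z^B=\bm r$.

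\smallskip
\emph{Equilibrium.} The same holds with the platforms exchanged, so a price pair is an equilibrium if and only if $2\bm H_{-1/2}(\bm z^A,\bm z^B)=(\bm r,\bm r)$. By Lemma \ref{lem:stab} this system has exactly one solution, namely
\[
\bm z^A=\bm z^B=\bm z:=(2\bm P-\bm Q)^{-1}\bm r=\frac{\bm b}{2-\beta},
\qquad\text{where }\bm b=\bm b(\bm G,\alpha,\bm r).
\]
By \eqref{eq:Q}, $\bm r=(2\bm P-\bm Q)\bm z=(2-\theta)\bm P\bm z+(\theta-\beta)\bm z$. Therefore
\[
\bm p^*=\bm a-\bm P\bm z
=\bm a-\frac{\bm r}{2-\theta}+\kappa\bm b
=\bm a-\frac{\bm r}{2-\beta}+\kappa(\bm b-\bm r).
\]
The last two expressions are \eqref{eq:p2} and \eqref{eq:p1}, since $\bm a=\bm c+\bm r=\frac12(\bm a+\bm c)+\frac12\bm r$.

\smallskip
\emph{Positive quantities.} By \eqref{eq:foc}, each platform sells $\bm x^*=(\bm P+\bm Q)^{-1}\bm P\bm z$. Because $3\bm P=(\bm P+\bm Q)+(2\bm P-\bm Q)$, we have $3\bm x^*=\bm z+(\bm P+\bm Q)^{-1}\bm r$. Both terms are positive by Lemma \ref{lem:stab}. \qed

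\subsection{Proof of Corollary \ref{cor:rev}}

Set $\bm r=(a-c)\bm 1$ in \eqref{eq:p1}, and note that $\kappa(a-c)$ has the sign of $\theta-\beta$. \qed

\section{Proofs for Corner Solutions}

\subsection{Proof of Proposition \ref{prop:corner}}

\emph{Consumption.} For a symmetric positive definite $\bm M$ and a vector $\bm q$, the conditions
\[
\bm y\ge\bm 0,\qquad \bm M\bm y-\bm q\ge\bm 0,\qquad \ip{\bm y}{\bm M\bm y-\bm q}=0
\]
characterize the unique minimizer of $\frac12\ip{\bm y}{\bm M\bm y}-\ip{\bm q}{\bm y}$ over $\bm y\ge\bm 0$. Call it $L(\bm M,\bm q)$. It is Lipschitz in $\bm q$, because the conditions for $\bm q$ and $\bm q'$ imply $\ip{\bm y-\bm y'}{\bm M(\bm y-\bm y')}\le\ip{\bm y-\bm y'}{\bm q-\bm q'}$.

By concavity, quantities form a consumption equilibrium exactly when, for $k=A,B$,
\begin{equation}\label{eq:kkt}
\bm x^k\ge\bm 0,\qquad
\bm\mu^k:=\bm P\bm x^k+\bm Q\bm x^{-k}-(\bm a-\bm p^k)\ge\bm 0,\qquad
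\ip{\bm x^k}{\bm\mu^k}=0 .
\end{equation}
These are the conditions above with $\bm M=\bm H_1$. The consumption equilibrium is therefore unique, and it equals the solution of \eqref{eq:foc} whenever that solution is nonnegative.

\smallskip
\emph{Existence.} Let $\bm p^B=\bm p^*$, so that $\bm z^B=\bm z>\bm 0$, and keep $\bar{\bm p}$, $\bm m$, and $\bm S$ from the proof of Proposition \ref{prop:main}. For any $\bm p^A$, let $\bm\xi=(\bm x^A,\bm x^B-\bm z)$. In place of \eqref{eq:shift} we have $\bm H_1\bm\xi=(\bar{\bm p}-\bm p^A+\bm\mu^A,\bm\mu^B)$, so \eqref{eq:kkt} gives
\[
\ip{\bm\xi}{\bm H_1\bm\xi}=\ip{\bm x^A}{\bar{\bm p}-\bm p^A}-\ip{\bm z}{\bm\mu^B}.
\]
Setting $\bm\xi^*=\bm H_1^{-1}(\bm m,\bm 0)$ and completing the square,
\begin{align*}
\Pi^A&=2\ip{\bm x^A}{\bm m}-\ip{\bm\xi}{\bm H_1\bm\xi}-\ip{\bm z}{\bm\mu^B}\\
&=\ip{\bm m}{\bm S\bm m}-\ip{\bm\xi-\bm\xi^*}{\bm H_1(\bm\xi-\bm\xi^*)}-\ip{\bm z}{\bm\mu^B}
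\le\ip{\bm m}{\bm S\bm m}.
\end{align*}
Since $\bm x^*>\bm 0$, equation \eqref{eq:square} applies at $\bm p^A=\bm p^*$ and shows that this price attains the bound. By symmetry, $(\bm p^*,\bm p^*)$ is an equilibrium.

\smallskip
\emph{Uniqueness.} Let $(\bm p,\bm p)$ be an equilibrium and put $\bm D=\bm P+\bm Q$. By \eqref{eq:kkt}, both platforms sell $\bm x=L(\bm D,\bm a-\bm p)$. If $\bm x>\bm 0$, then \eqref{eq:foc} describes demand at all nearby prices. The only local maximum of \eqref{eq:square} is $\bm v=\bm 0$, so $(\bm p,\bm p)$ is an equilibrium of the pricing game and $\bm p=\bm p^*$.

Suppose instead that $x_j=0$ for some $j$. We construct a profitable deviation. Let $\bm e_j$ be the $j$th unit vector and $\bm w=(2\bm P-\bm Q)^{-1}\bm e_j$, which is nonnegative and nonzero by Lemma \ref{lem:stab}. For $\varepsilon>0$, set
\[
\bm y=L(\bm D,\bm a-\bm p-\varepsilon\bm Q\bm w),\qquad \bm u=\bm y+\varepsilon\bm w,
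\]
and let $A$ charge $\bm a-\bm P\bm u-\bm Q\bm y$. Then $(\bm x^A,\bm x^B)=(\bm u,\bm y)$ satisfies \eqref{eq:kkt}, with $\bm\mu^A=\bm 0$ and $\bm\mu^B=\bm D\bm y+\varepsilon\bm Q\bm w-(\bm a-\bm p)$. The changes $\bm\Delta=\bm y-\bm x$ and $\bm h=\bm u-\bm x=\bm\Delta+\varepsilon\bm w$ are $O(\varepsilon)$.

Let $J=\{i:x_i>0\}$, so that $\bm e_j$ vanishes on $J$. For small $\varepsilon$, both $\bm x$ and $\bm y$ are positive on $J$. Subtracting their complementarity conditions shows that $\bm s=\bm D\bm\Delta+\varepsilon\bm Q\bm w$ also vanishes on $J$. Hence $A$'s gain is
\begin{align*}
\ip{\bm u}{\bm r-\bm P\bm u-\bm Q\bm y}-\ip{\bm x}{\bm r-\bm D\bm x}
&=\ip{\bm h}{\bm r}-\ip{\bm x}{2\bm s+\varepsilon\bm e_j}-\ip{\bm h}{\bm P\bm h+\bm Q\bm\Delta}\\
&=\ip{\bm h}{\bm r}+O(\varepsilon^2).
\end{align*}

To bound $\bm h$ from below, let $\bm f=3\bm h-\varepsilon\bm w=3\bm\Delta+2\varepsilon\bm w$, with positive and negative parts $\bm f^+$ and $\bm f^-$. Outside $J$ we have $f_i=3y_i+2\varepsilon w_i\ge0$, so $\bm f^-$ is supported in $J$. The vector $\bm D\bm f=3\bm s+\varepsilon\bm e_j$ vanishes on $J$. As the off-diagonal entries of $\bm D$ are nonpositive,
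\[
0=\ip{\bm f^-}{\bm D\bm f}
=\ip{\bm f^-}{\bm D\bm f^+}-\ip{\bm f^-}{\bm D\bm f^-}
\le-\ip{\bm f^-}{\bm D\bm f^-}.
\]
Positive definiteness forces $\bm f^-=\bm 0$, so $\bm h\ge\varepsilon\bm w/3$. The gain is at least $\frac{\varepsilon}{3}\ip{\bm w}{\bm r}+O(\varepsilon^2)$, which is positive for small $\varepsilon$. This contradicts equilibrium. \qed

\begin{thebibliography}{99}

\bibitem[Amir et~al.(2016)]{AJPT}
Amir, R., J.~Y. Jin, G. Pech, and M. Tr\"oge (2016): ``Prices and Deadweight Loss in Multiproduct Monopoly,'' \emph{Journal of Public Economic Theory}, 18, 346--362.

\bibitem[Ballester et~al.(2006)]{BCZ}
Ballester, C., A. Calv\'o-Armengol, and Y. Zenou (2006): ``Who's Who in Networks. Wanted: The Key Player,'' \emph{Econometrica}, 74, 1403--1417.

\bibitem[Bloch and Qu\'erou(2013)]{BQ}
Bloch, F. and N. Qu\'erou (2013): ``Pricing in Social Networks,'' \emph{Games and Economic Behavior}, 80, 243--261.

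\bibitem[Candogan et~al.(2012)]{CBO}
Candogan, O., K. Bimpikis, and A. Ozdaglar (2012): ``Optimal Pricing in Networks with Externalities,'' \emph{Operations Research}, 60, 883--905.

\bibitem[Chen et~al.(2018)]{CZZ18}
Chen, Y.-J., Y. Zenou, and J. Zhou (2018): ``Competitive Pricing Strategies in Social Networks,'' \emph{RAND Journal of Economics}, 49, 672--705.

\bibitem[Chen et~al.(2022)]{CZZ22}
Chen, Y.-J., Y. Zenou, and J. Zhou (2022): ``The Impact of Network Topology and Market Structure on Pricing,'' \emph{Journal of Economic Theory}, 204, 105491.

\bibitem[Cumbul and Vir\'ag(2014)]{CV}
Cumbul, E. and G. Vir\'ag (2014): ``Non-Supermodular Price-Setting Games,'' working paper.

\bibitem[Farahat and Perakis(2010)]{FP}
Farahat, A. and G. Perakis (2010): ``A Nonnegative Extension of the Affine Demand Function and Equilibrium Analysis for Multiproduct Price Competition,'' \emph{Operations Research Letters}, 38, 280--286.

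\bibitem[Federgruen and Hu(2015)]{FH}
Federgruen, A. and M. Hu (2015): ``Multi-Product Price and Assortment Competition,'' \emph{Operations Research}, 63, 572--584.

\bibitem[Li et~al.(2026)]{LSSW}
Li, W., J. Sun, X. Song, and B. Wu (2026): ``From Centrality Discounts to Centrality Premia: Interoperability and Platform Competition in Social Networks,'' arXiv:2607.09269.

\bibitem[Murayama(2026)]{Mur}
Murayama, K. (2026): ``A Network Approach to Merger Analysis,'' arXiv:2612.16141.

\bibitem[Singh and Vives(1984)]{SV}
Singh, N. and X. Vives (1984): ``Price and Quantity Competition in a Differentiated Duopoly,'' \emph{RAND Journal of Economics}, 15, 546--554.

\end{thebibliography}

\end{document}
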